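# Social Learning When Trends Follow Beliefs: A Log-Star Law for Wrong Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study social learning in which agents discuss one trending hypothesis per round, and the trend is drawn in proportion to its current popularity. Refuting a hypothesis then also removes it from the conversation that spreads the refutation. We show that the truth is still learned, and that a wrong hypothesis trends $\rho\log^* i+O(1)$ times in the first $i$ rounds, almost surely. Here $\log^*$ is the iterated logarithm, and $\rho$ is the largest distance of an agent from those who can refute the hypothesis. We find the exact asymptotics of the trending times and of the uninformed agents' beliefs. Unless $\rho=0$, the exponential rate known for exogenous trends is lost, and some belief in the hypothesis returns to $i^{-1+o(1)}$ infinitely often. Proportional attention is a critical case. If popularity is raised to any power above one, wrong hypotheses stop trending if, and only if, some agent can identify the truth alone.

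**Index Terms:** social learning, distributed hypothesis testing, partial information sharing, endogenous trends, iterated logarithm.

## I. Introduction

In non-Bayesian social learning, networked agents identify an unknown state by alternating between private Bayesian updates and the pooling of their neighbors' beliefs [2]–[4]. Kayaalp, Bordignon, and Sayed [1] showed that very little needs to be pooled. In their model, each round has one trending hypothesis, and agents fill in the undiscussed entries from their own beliefs. If the trends are i.i.d. and every wrong hypothesis has a positive chance of trending, the learning rate equals that of full communication.

In that model, a hypothesis keeps its share of the conversation long after everybody has stopped believing it. On an actual platform, what trends depends on what users think. We therefore ask: *if hypotheses trend according to their popularity, does a wrong hypothesis ever stop trending, and what becomes of learning?*

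The feedback works in both directions. A discussion spreads the evidence against a hypothesis and makes the next discussion less likely. During the silence that follows, agents who cannot test the hypothesis keep their remaining doubt, which may eventually revive it.

**Contributions.**

- We let the trend probability scale as popularity to a power $\beta>0$, and prove truth learning with an explicit rate for every $\beta$ (Theorem 1).
- For $\beta\le1$, we determine how often each wrong hypothesis trends, up to a bounded error (Theorem 2). The leading coefficient is a graph distance.
- We show that the trending times form towers of exponentials, and we identify their constant and the resulting beliefs (Theorem 3).
- We establish a phase transition at $\beta=1$. For $\beta\le1$, wrong trends end exactly when *every* agent can identify the truth alone. For $\beta>1$, they end exactly when *some* agent can (Theorem 4).

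## II. Related Work

**Partial information sharing:** A fixed shared hypothesis is studied in [5], [6], and an i.i.d. one in [1], [7]. Sharing each agent's most likely hypothesis is explored numerically in [8]. The closest work is [1], from which we take the update rule, a supermartingale, and the splitting of log-belief ratios into an evidence term and a residue. Its rate analysis needs trend probabilities that stay fixed, whereas ours vanish with the beliefs. The term *clear-sighted agent* comes from [6]. There, under a different filling rule, such an agent is what allows constant truth sharing to produce full confidence.

**Sparse communication:** For a minimum-based rule with prescribed, geometrically spaced rounds, [9] proves exponential rate bounds that deteriorate with the distance from the informed agents. Event-triggered protocols appear in [10], and protocols with finitely many messages in [11]. Those schedules are designed for efficiency. We analyze a schedule generated by the opinions themselves.

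**Belief-dependent messages:** In [12], [13], agents announce samples from their beliefs, and the sample is the entire message. The consistency proof in [13] also uses distances from the informed agents. Popularity-weighted news feeds for sequential learners are studied in [14]. In our model, a sample selects only the topic, and numerical beliefs about that topic are then exchanged. To our knowledge, neither this feedback nor a log-star law has been analyzed in social learning.

**Notation.** Logarithms are natural. The number of times $\log$ must be applied to $x$ to reach a value at most $1$ is $\log^*x$. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $x_i\sim z_i$ when $x_i/z_i\to1$. Statements about random sequences hold almost surely. The positive constants $c,C$, and those in $O(\cdot)$, may depend on the sample path and change between lines, but they do not depend on time indices.

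## III. Preliminaries

### A. Problem Setting

There are $K\ge2$ agents and a finite set $\Theta$ of hypotheses. One hypothesis $\theta^\circ$ is true, and the others are *wrong*. At time $i\geq1$, agent $k$ observes $\xi_{k,i}$ with distribution $L_k(\cdot|\theta^\circ)$. The vectors $\xi_i=(\xi_{k,i})_k$ are identically distributed, and each is independent of all earlier observations and trends. Their entries may be dependent. We assume that
$$D_k(\theta)\triangleq D_{\rm KL}\big(L_k(\cdot|\theta^\circ)\,\|\,L_k(\cdot|\theta)\big)<\infty .$$
Agent $k$ is *informed* about a wrong $\theta$ if $D_k(\theta)>0$. It is *clear-sighted* if it is informed about every wrong hypothesis.

**Network topology:** Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, with $\sum_\ell a_{\ell k}=1$. The graph is strongly connected, and $a_{kk}>0$ for every $k$ (in [1], one self-loop suffices). Put $P=[a_{\ell k}]^{\mathsf T}$. By the Perron–Frobenius theorem, there are a positive probability vector $v$ and $\gamma\in(0,1)$ such that
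$$v^{\mathsf T}P=v^{\mathsf T},\qquad P^n\to\mathbf 1v^{\mathsf T},\qquad \|P^n(I-P)\|\le C\gamma^n. \tag{1}$$

**Assumption 1 (Initial beliefs).** The initial beliefs $\mu_{k,0}$ are deterministic and strictly positive.

**Assumption 2 (Global identifiability).** Every wrong hypothesis has an informed agent.

**Definition 1 (Refutation radius).** For a wrong $\theta$, let $d_k(\theta)$ be the length of a shortest directed path from an agent informed about $\theta$ to agent $k$. With $D(\theta)=(D_k(\theta))_k$, set
$$\rho(\theta)=\max_k d_k(\theta),\qquad \kappa_k(\theta)=\big[P^{d_k(\theta)}D(\theta)\big]_k,\qquad \kappa(\theta)=\min_{k:\,d_k(\theta)=\rho(\theta)}\kappa_k(\theta).$$

Thus $\kappa_k(\theta)>0$ is the divergence that reaches agent $k$ along shortest paths.

### B. Exogenous Trends

In the algorithm of [1], each agent first computes
$$\psi_{k,i}(\theta)\propto L_k(\xi_{k,i}|\theta)\,\mu_{k,i-1}(\theta). \tag{2}$$
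Neighbors then exchange the entry of a common trend $\tau_i$, complete the received vectors with their own entries, and average geometrically. After the normalizing factors are collected, this gives
$$\mu_{k,i}(\theta)\propto g_{k,i}(\theta)\triangleq\begin{cases}\prod_\ell\psi_{\ell,i}(\theta)^{a_{\ell k}},&\theta=\tau_i,\\ \psi_{k,i}(\theta),&\theta\ne\tau_i.\end{cases} \tag{3}$$

**Proposition 1 ([1, Theorem 1]).** Suppose the trends are i.i.d. and independent of the observations. For each wrong $\theta$ with $\mathbb P(\tau_i=\theta)>0$ and each $k$,
$$\frac1i\log\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(\theta^\circ)}\to-v^{\mathsf T}D(\theta).$$

## IV. Social Learning under Popularity-Driven Trends

We keep (2)–(3) and change only the choice of $\tau_i$. Let $\mathcal F_i$ be generated by the observations and trends up to time $i$, and let $\mathcal G_i$ be generated by $\mathcal F_{i-1}$ and $\xi_i$. Write $\pi_i(\theta)=\mathbb P(\tau_i=\theta\,|\,\mathcal G_i)$.

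The basic example is *proportional attention*:
$$\pi_i(\theta)=\frac1K\sum_k\psi_{k,i}(\theta). \tag{4}$$
In words, a randomly chosen agent proposes a topic sampled from its own belief. A platform may also flatten or amplify popularity by taking $\pi_i(\theta)$ proportional to the $\beta$-th power of (4). The following assumption covers these rules, also with unequal positive weights on the agents. Assumptions 1–3 hold from now on.

**Assumption 3 (Popularity-driven trends).** There are constants $\beta,c_1,c_2>0$ such that, for all $i$ and all wrong $\theta$,
$$c_1\max_k\psi_{k,i}(\theta)^\beta\le\pi_i(\theta)\le c_2\max_k\psi_{k,i}(\theta)^\beta .$$

Let $N_i(\theta)=\#\{j\le i:\tau_j=\theta\}$ and $N_i=\sum_{\theta\ne\theta^\circ}N_i(\theta)$. Let $t_m(\theta)$ be the $m$-th time at which $\theta$ trends. We set $t_m=\infty$ if there is no such time, and $t_m=0$ for $m\le0$. The argument $\theta$ is dropped when it is fixed.

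## V. Main Results

### A. Truth Learning

Define the loss $Q_i=-\sum_kv_k\log\psi_{k,i}(\theta^\circ)$. The next lemma is essentially [1, Lemma 1], whose proof is noted there to allow observation-dependent trends.

**Lemma 1 (Bounded loss).** The sequence $Q_i$ converges to a finite limit, and $-\sum_kv_k\log\mu_{k,i}(\theta^\circ)\le Q_i$.

*Proof.* See Appendix A.

**Theorem 1 (Truth learning).** For every $\beta>0$, every agent $k$, and every wrong $\theta$,
$$1-\mu_{k,i}(\theta^\circ)=O\Big(\Big(\frac{\log^*i}{i}\Big)^{1/\beta}\Big),\qquad N_i(\theta)\le\rho(\theta)\log^*i+O(1).$$

*Proof.* See Appendix C.

Discussing only the truth can leave a network undecided [1, Sec. V-B]. Popularity-driven trends discuss the truth in all but $O(\log^*i)$ rounds, and these few exceptions suffice for learning.

### B. Recurrence of Wrong Hypotheses

**Theorem 2 (Log-star law).** If $\beta\le1$, then for every wrong $\theta$,
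$$N_i(\theta)=\rho(\theta)\log^*i+O(1).$$

*Proof.* See Appendix D.

A single agent who cannot test $\theta$ therefore keeps it returning forever. The coefficient does not depend on $\beta$, on the initial beliefs, or on the sizes of the nonzero weights and divergences. The weights, the divergences, and $\beta$ enter at the next level of precision.

**Theorem 3 (Trending times and beliefs).** Let $\beta\le1$, and fix a wrong $\theta$ with $\rho\ge1$. Then
$$\frac{t_{m+1}}{t_m}\to\infty,\qquad \frac{\log t_{m+\rho}}{t_m}\to\beta\kappa .$$
For every agent with $d_k\ge1$,
$$-\log\mu_{k,i}(\theta)\sim\kappa_k\,t_{N_i(\theta)+1-d_k}.$$

*Proof.* See Appendix E.

The mechanism is that evidence advances one edge per discussion. After discussion number $m+\rho-1$, the farthest agents have received only the evidence gathered by time $t_m$. Their largest belief in $\theta$ is about $e^{-\kappa t_m}$, so the next discussion takes about $e^{\beta\kappa t_m}$ rounds to arrive. The main difficulty is that the intervening discussions of the truth also move every belief ratio, and there are exponentially many of them.

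**Corollary 1 (Loss of the exponential rate).** In the setting of Theorem 3:

1. If $d_k=1$, then $-\frac1i\log\mu_{k,i}(\theta)$ has lower limit $0$ and upper limit $\kappa_k$. If $d_k\ge2$, it tends to $0$.
2. If $1\le d_k<\rho$, then $\mu_{k,i}(\theta)$ decays faster than every power of $i$.
3. If $d_k=\rho$, then $\displaystyle\limsup_{i\to\infty}\frac{\log\mu_{k,i}(\theta)}{\log i}=-\frac{\kappa_k}{\beta\kappa}$.

*Proof.* For $t_m\le i<t_{m+1}$, we have $-\log\mu_{k,i}(\theta)\sim\kappa_kt_{m+1-d_k}$. Compare this with $i$ and $\log i$ at the two ends of the interval, using $t_{m+1}/t_m\to\infty$ and $\log t_{m+1}\sim\beta\kappa t_{m+1-\rho}$. ∎

Some farthest agent has $\kappa_k=\kappa$. Hence the exponent $1/\beta$ in Theorem 1 cannot be improved in this setting.

### C. Amplified Trends

For $\beta>1$, the discussions of the truth are no longer negligible. A second distance becomes relevant:
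$$q\triangleq\min_k\sum_{\theta\ne\theta^\circ}d_k(\theta).$$
It is zero exactly when a clear-sighted agent exists.

**Theorem 4 (Phase transition).** Let $\beta>1$.

(a) If $q=0$, wrong hypotheses trend only finitely often.

(b) If $q\ge1$, then
$$q\log^*i-O(1)\le N_i\le\sum_{\theta\ne\theta^\circ}\rho(\theta)\log^*i+O(1).$$

(c) If each agent is uninformed about exactly one wrong hypothesis, then $q=1$ and $N_i=\log^*i+O(1)$.

*Proof.* See Appendix F.

While the truth trends, a clear-sighted agent drives the doubts of the others down to $O(1/i)$. The chance of a wrong trend is then $O(i^{-\beta})$, and this bound is summable exactly when $\beta>1$.

## VI. Illustrative Examples

Simulations cannot distinguish $\log^*i$ from a bounded sequence, so we evaluate the results on two networks.

**A path.** Place agents $1,\dots,K$ on a line, with $a_{k-1,k}=a$. Suppose there is one wrong hypothesis, and only agent $1$ is informed about it. Under (4),
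$$N_i=(K-1)\log^*i+O(1),\qquad \log t_{m+K-1}\sim a^{K-1}D_1\,t_m .$$
The error of agent $K$ is $i^{-1+o(1)}$ along a subsequence, although it decays exponentially under uniform i.i.d. trends. For any $\beta>1$, the wrong hypothesis trends only finitely often.

**The three-agent network of [1, Sec. V-B].** The graph is complete, there are three wrong hypotheses, and agent $k$ is uninformed only about hypothesis $k$. This network is used in [1] to show that truth sharing can stall. With popularity-driven trends, it learns for every $\beta$. The number of wrong trends is $3\log^*i+O(1)$ for $\beta\le1$, and $\log^*i+O(1)$ for $\beta>1$. The transition thus occurs even without a clear-sighted agent.

## VII. Conclusion

When trends follow beliefs, the network learns the truth but almost stops discussing the alternatives. Under proportional attention, shortest paths replace the Perron weights in determining the speed of learning, and the agents farthest from the evidence decide when a wrong hypothesis returns. For $\beta>1$ without a clear-sighted agent, we have determined the order of $N_i$. Its leading coefficient remains open outside the case of Theorem 4(c).

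## Appendix A: Proof of Lemma 1

Write
$$y_{k,i}=-\log\psi_{k,i}(\theta^\circ),\qquad X_{k,i}(\theta)=\log\frac{L_k(\xi_{k,i}|\theta^\circ)}{L_k(\xi_{k,i}|\theta)} .$$
The variable $X_{k,i}(\theta)$ is integrable with mean $D_k(\theta)$, and $\mathbb E e^{-X_{k,i}(\theta)}\le1$. It vanishes if $D_k(\theta)=0$. Since it is finite, all beliefs stay positive.

Let $z_k=1-\psi_{k,i}(\tau_i)+g_{k,i}(\tau_i)$ be the normalizer in (3). For any value of $\tau_i$, the arithmetic–geometric mean inequality and (1) give
$$\sum_kv_k\log z_k\le\sum_kv_k(z_k-1)\le v^{\mathsf T}(P-I)\psi_i(\tau_i)=0 .$$
Also, $-\sum_kv_k\log g_{k,i}(\theta^\circ)=Q_i$ by (1). This proves the stated inequality. Next,
$$y_{k,i+1}=-\log\mu_{k,i}(\theta^\circ)+\log\sum_\theta\mu_{k,i}(\theta)e^{-X_{k,i+1}(\theta)} .$$
By Jensen's inequality, the last term has nonpositive mean given $\mathcal F_i$. Hence $Q_i$ is a nonnegative $(\mathcal G_i)$-supermartingale, and it converges. ∎

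## Appendix B: The Log-Belief Recursion

For wrong $\theta$, put $\eta_{k,i}(\theta)=\log\big(\psi_{k,i}(\theta^\circ)/\psi_{k,i}(\theta)\big)$. Omitting the agent index denotes the vector over agents. Let $p_i=1-\pi_i(\theta^\circ)$. By Lemma 1,
$$\|y_i\|\le C,\qquad \eta_{k,i}(\theta)\ge-C,\qquad e^{y_{k,i}}-1=\sum_{\theta\ne\theta^\circ}e^{-\eta_{k,i}(\theta)} . \tag{5}$$
Together with Assumption 3, this gives
$$c\,e^{-\beta\min_k\eta_{k,i}(\theta)}\le\pi_i(\theta)\le C\,e^{-\beta\min_k\eta_{k,i}(\theta)},\qquad \|y_i\|^\beta\le Cp_i . \tag{6}$$

We use Lévy's extension of the Borel–Cantelli lemmas [15, Sec. 12.15]. For events $E_j\in\mathcal G_{j+1}$, it states that the sums $\sum_{j\le i}\mathbb I\{E_j\}$ and $\sum_{j\le i}\mathbb P(E_j|\mathcal G_j)$ almost surely either both stay bounded, or both diverge with ratio tending to one. In particular,
$$\sum_{j\le i}\pi_j(\theta)\le C(1+N_i(\theta)),\qquad \sum_{j\le i}p_j\le C(1+N_i). \tag{7}$$

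Fix a wrong $\theta$. Let $P_i=P$ if $\tau_i=\theta$, and $P_i=I$ otherwise. Let $\sigma_i=\mathbb I\{\tau_i=\theta^\circ\}-\mathbb I\{\tau_i=\theta\}$. As in [1], taking logarithms in (2)–(3) gives
$$\eta_{i+1}=P_i\eta_i+X_{i+1}+\sigma_i(I-P)y_i .$$
Split $\eta_i=u_i+r_i$ into *evidence* and *residue*, where $u_1=X_1$ and
$$u_{i+1}=P_iu_i+X_{i+1},\qquad r_{i+1}=P_ir_i+\sigma_i(I-P)y_i . \tag{8}$$
If $\nu(j,i)$ is the number of times $\theta$ trends in $[j,i)$, then
$$u_i=\sum_{j\le i}P^{\nu(j,i)}X_j,\qquad r_i=P^{\nu(1,i)}r_1+\sum_{j<i}\sigma_jP^{\nu(j+1,i)}(I-P)y_j . \tag{9}$$

For $t_{m-1}<i\le t_m$, define the *horizon* of agent $k$ by $T_{k,i}=i$ if $d_k=0$, and $T_{k,i}=t_{m-d_k}$ otherwise. For $1\le j\le i$, we have $\nu(j,i)\ge d_k$ exactly when $j\le T_{k,i}$.

The next three lemmas are proved in Appendix G.

**Lemma 2 (Evidence).** With $T=T_{k,i}$, and uniformly in $i$ as $T\to\infty$,
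$$u_{k,i}=\sum_{j\le T}[P^{\nu(j,i)}D]_k+o(T).$$
Moreover, $cT_{k,i}-C\le u_{k,i}\le CT_{k,i}$ for all $i$.

**Lemma 3 (Residue).** $\|r_i\|\le C(1+N_i)\log(i+1)$.

**Lemma 4 (Towers).** Let $x_1<x_2<\cdots$ be positive integers, let $n\ge1$ be an integer, and let $\mathsf N(i)=\#\{m:x_m\le i\}$.

(a) If $x_{m+n}\ge\exp(x_m^{1/3})$ for large $m$, then $\mathsf N(i)\le n\log^*i+O(1)$.

(b) If $x_{m+n}\le\exp(Cx_m)$ for large $m$, then $\mathsf N(i)\ge n\log^*i-O(1)$.

## Appendix C: Proof of Theorem 1

**Step 1: a logarithmic bound.** Fix a wrong $\theta$ and consider paths on which it trends infinitely often. We have $\mathbb P(\tau_i=\theta,\ \pi_i(\theta)\le i^{-2})\le i^{-2}$. By the Borel–Cantelli lemma, $\pi_{t_m}(\theta)>t_m^{-2}$ for large $m$, so (6) gives $\min_k\eta_{k,t_m}\le C\log t_m$. Every horizon at time $t_m$ is at least $t_{m-\rho}$. Lemma 2 therefore yields, for large $m$,
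$$t_{m-\rho}\le C\big(\log t_m+\|r_{t_m}\|\big). \tag{10}$$

Take an integer $n\ge\max(\rho,1)$. For $j<t_{m-n}$, we have $\nu(j+1,t_m)\ge n$. Split the residue sum in (9) at $t_{m-n}$, and apply (1), (5), and (10). This gives
$$t_{m-n}\le C_0\big(\log t_m+(t_m-t_{m-n})+\gamma^nt_m\big),$$
where $C_0$ does not depend on $n$. Choose $n$ with $C_0\gamma^n\le1/4$. For large $m$,
$$(C_0+1)\,t_{m-n}\le(C_0+\tfrac12)\,t_m .$$
Hence $t_m$ grows at least geometrically. Applying this to every wrong hypothesis that trends infinitely often shows that $N_i=O(\log i)$.

**Step 2: the log-star bound.** Lemma 3 now gives, for every wrong $\theta$,
$$\|r_i\|\le C\log^2(i+1). \tag{11}$$
If $\theta$ trends infinitely often, (10) becomes $t_{m-\rho}\le C\log^2t_m$. This forces $\rho\ge1$ and
$$t_{m+\rho}\ge\exp(t_m^{1/3})\quad\text{for large }m. \tag{12}$$
Lemma 4(a) gives the bound on $N_i(\theta)$. If $\theta$ trends finitely often, the bound is trivial.

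**Step 3: the rate.** By Lemma 2 and (11),
$$\delta_i\triangleq\sum_{(k,\theta):\,D_k(\theta)>0}e^{-\eta_{k,i}(\theta)}\le Ce^{-ci}. \tag{13}$$
If $D_k(\theta)=0$, then $e^{-\eta_{k,i+1}(\theta)}=\mu_{k,i}(\theta)/\mu_{k,i}(\theta^\circ)$. Thus (5) gives $y_{k,i+1}\le-\log\mu_{k,i}(\theta^\circ)+\delta_{i+1}$, and Lemma 1 gives $Q_{i+1}\le Q_i+\delta_{i+1}$.

By (6), (7), and Step 2, $\sum_{j\le i}Q_j^\beta=O(\log^*i)$. Some $j\in[i/2,i]$ therefore has $Q_j^\beta=O(\log^*i/i)$. Since $Q_i\le Q_j+Ce^{-ci}$,
$$Q_i=O\big((\log^*i/i)^{1/\beta}\big). \tag{14}$$
Finally, $1-\mu_{k,i}(\theta^\circ)\le Q_i/v_k$ by Lemma 1. ∎

## Appendix D: Proof of Theorem 2

By Theorem 1, only the lower bound for $\rho\ge1$ remains. Since $\beta\le1$, relations (5)–(6) give $\|y_j\|\le Cp_j$. Then (7), (8), and Theorem 1 improve (11) to
$$\|r_i\|\le C+2\sum_{j<i}\|y_j\|\le C(1+\log^*i). \tag{15}$$

Suppose that $t_{m-1}<\infty$, and take an agent with $d_k=\rho$. Its horizon is at most $t_{m-\rho}$ at every time $i\le t_m$. By Lemma 2, (6), and (15),
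$$\pi_i(\theta)\ge\exp\big(-C(1+t_{m-\rho}+\log^*i)\big),\qquad i\le t_m. \tag{16}$$
The right side is not summable in $i$, so $t_m=\infty$ would contradict (7). By induction, every $t_m$ is finite.

Summing (16) over $i\le t_m$ and using (7), we obtain
$$\log t_m\le C(1+t_{m-\rho}+\log^*t_m)+\log(1+m).$$
By Theorem 1, $m=O(\log^*t_m)$. It follows that $\log t_m\le Ct_{m-\rho}$ for large $m$, and Lemma 4(b) completes the proof. ∎

## Appendix E: Proof of Theorem 3

By Theorem 2, all $t_m$ are finite and $\log^*t_m=m/\rho+O(1)$. Thus $t_m$ grows faster than every power of $m$, and (15) gives $\|r_i\|\le Cm$ for $i\le t_m$. Put
$$\Delta_m=t_m-t_{m-1},\qquad Z_m=\sum_{t_{m-1}<i\le t_m}X_i,\qquad U_m=u_{t_m},\qquad f_m=\min_{k:\,d_k\ge1}U_{m,k}.$$
Then $U_m=PU_{m-1}+Z_m$, with $U_0=0$. By Lemma 2,
$$ct_{m-\rho}-C\le f_m\le Ct_{m-\rho}. \tag{17}$$
For $t_{m-1}<i\le t_m$, every uninformed agent has $u_{k,i}=U_{m,k}$. For these $i$, relations (6) and (13) give
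$$e^{-\beta f_m-Cm}\le\pi_i(\theta)\le e^{-\beta f_m+Cm}+Ce^{-ci}. \tag{18}$$

**Step 1: waiting times.** Let $\Lambda_m=\sum_{t_{m-1}<i\le t_m}\pi_i(\theta)$. By (7), $\Lambda_m\le Cm$. To bound it from below, sum over the possible values $i$ of $t_m$ and condition on $\mathcal G_i$:
$$\mathbb P(\Lambda_m\le\epsilon)=\mathbb E\sum_i\pi_i(\theta)\,\mathbb I\Big\{t_{m-1}<i\le t_m,\ \sum_{t_{m-1}<j\le i}\pi_j(\theta)\le\epsilon\Big\}\le\epsilon .$$
Hence $\Lambda_m>m^{-2}$ for large $m$. The last term of (18) contributes only $O(e^{-cm})$ to $\Lambda_m$. Summing (18) therefore gives
$$\log\Delta_m=\beta f_m+O(m). \tag{19}$$

**Step 2: neighbors at different distances are not nearly tied.** Fix agents $k,\ell$ with $a_{\ell k}>0$, $d_\ell=d$, and $d_k=d+1$. Since $[P^nZ_j]_{k'}=0$ whenever $n<d_{k'}$,
$$W_j\triangleq U_{j+d,\ell}-U_{j+d,k}=[P^{d+1}U_{j-1}]_\ell-[P^{d+1}U_{j-1}]_k+\sum_{t_{j-1}<i\le t_j}V_i,$$
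where $V_i=[P^dX_i]_\ell$. Conditionally on $\mathcal F_{t_{j-1}}$, this is a random walk with a known starting point and i.i.d. increments, evaluated at time $t_j$.

Every agent $k'$ has $\mathbb Ee^{-X_{k',1}/2}\le1$. The inequality is strict for informed agents, by the equality case of the Cauchy–Schwarz inequality. Row $\ell$ of $P^d$ gives positive weight to an informed agent, so Hölder's inequality yields $\zeta\triangleq\mathbb Ee^{-V_1/2}<1$. Consequently,
$$\mathbb P(V_1+\dots+V_n\le1)\le e^{1/2}\zeta^n .$$
Apply the strong Markov property at the first visit to an interval of length one. It shows that the expected number of visits to that interval is at most the deterministic constant $C_*=e^{1/2}/(1-\zeta)$.

As in Step 1, sum over the values $i$ of $t_j$ and condition on $\mathcal G_i$. Each visit of the walk to $[-j^2,j^2]$ contributes at most $j^{-4}$ to the following probability:
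$$\mathbb P\big(|W_j|\le j^2,\ \pi_{t_j}(\theta)\le j^{-4}\big)\le2C_*j^{-2}.$$
By (17)–(18), $\pi_{t_j}(\theta)\le j^{-4}$ for large $j$. The Borel–Cantelli lemma now gives $|W_j|>j^2$ for large $j$, simultaneously for all such pairs $k,\ell$.

**Step 3: separation of the trending times.** Informed agents have $U_{m,k}\ge ct_m-C$. By (12) and (17), every entry of $U_m$ is therefore at least $f_m$ for large $m$.

Each uninformed agent $k$ has a neighbor $\ell$ with $d_\ell=d_k-1$. By Step 2, one of $U_{m,k}$ and $U_{m,\ell}$ exceeds $f_m+(m-\rho)^2$. Hence
$$U_{m+1,k}=[PU_m]_k\ge f_m+\min(a_{kk},a_{\ell k})\,(m-\rho)^2 .$$
Thus $f_{m+1}-f_m\ge cm^2$ for large $m$. By (19), $\Delta_{m+1}/\Delta_m\to\infty$. This implies $\Delta_m\sim t_m$ and $t_{m+1}/t_m\to\infty$.

**Step 4: the constants.** Let $d_k\ge1$. Exactly $\Delta_{m-d_k}$ indices $j$ have $\nu(j,t_m)=d_k$. Lemma 2 and Step 3 give
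$$U_{m,k}=\kappa_k\Delta_{m-d_k}+O(t_{m-d_k-1})+o(t_{m-d_k})\sim\kappa_kt_{m-d_k}.$$
It follows that $f_m\sim\kappa t_{m-\rho}$, and (19) yields $\log t_m\sim\beta\kappa t_{m-\rho}$.

Finally, for $m=N_i(\theta)+1$ we have $t_{m-1}<i+1\le t_m$. Therefore
$$-\log\mu_{k,i}(\theta)=\eta_{k,i+1}-\log\mu_{k,i}(\theta^\circ)=U_{m,k}+O(m)\sim\kappa_kt_{m-d_k}. \qquad ∎$$

## Appendix F: Proof of Theorem 4

Let $s_m$ be the $m$-th time at which any wrong hypothesis trends. Set $s_0=0$, and $s_m=\infty$ if there is no such time.

**Part (b).** The upper bound follows from Theorem 1. For the lower bound, suppose that $s_m<\infty$, and fix a time $i$ with $s_m<i\le s_{m+q}$.

Fewer than $q$ wrong trends occur in $(s_m,i)$. Each agent $k$ therefore has a wrong hypothesis $\theta_k$ that trends fewer than $d_k(\theta_k)$ times in this interval. The agent's horizon for $\theta_k$ stays at most $s_m$, so
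$$u_{k,j}(\theta_k)\le Cs_m,\qquad s_m<j\le i. \tag{20}$$

Put $B_j=1+s_m+\max_{\theta\neq\theta^\circ}\|r_j(\theta)\|$. By (5) and (8), $B_{j+1}\le B_j+C$ and $B_{s_m+1}\le C(1+s_m)$.

Suppose that the truth trends throughout $[j_0,j)\subset(s_m,i)$. By (8), $r_j(\theta)=r_{j_0}(\theta)+b$, where $b$ does not depend on $\theta$ and $v^{\mathsf T}b=0$. By (5) and (20), for every $k$,
$$-C\le\eta_{k,j}(\theta_k)\le CB_{j_0}+b_k .$$
These lower bounds on the entries of $b$, together with $v^{\mathsf T}b=0$, imply $\|b\|\le CB_{j_0}$. Hence $B_j\le CB_{j_0}$.

The interval $(s_m,i)$ consists of at most $q$ such stretches and at most $q-1$ other times. Thus $B_i\le C(1+s_m)$. By (6) and (20),
$$p_i\ge e^{-C(1+s_m)},\qquad s_m<i\le s_{m+q}.$$
Now (7) shows that $s_{m+q}$ is finite and that $s_{m+q}-s_m\le C(1+m+q)e^{C(1+s_m)}$. By induction, all $s_m$ are finite. Since $m\le s_m$, Lemma 4(b) applies with $n=q$.

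**An estimate for parts (a) and (c).** Fix an agent $k^*$. Let $h_k$ be the mean time for the Markov chain with transition matrix $P$ to reach $k^*$ from $k$. Then $h_{k^*}=0$, and $h_k=1+[Ph]_k$ for $k\ne k^*$. Define
$$R_{k,j}=\sum_{\theta\ne\theta^\circ:\,D_k(\theta)=0}e^{-\eta_{k,j}(\theta)},\qquad M_j=\max_{k\ne k^*}\frac{R_{k,j}}{h_k},\qquad \epsilon_j=\delta_j+R_{k^*,j}.$$
By (5), $\log(1+R_{k,j})\le y_{k,j}\le M_jh_k+\epsilon_j$ for all $k$. By (14), $M_j\le j^{-1/(2\beta)}$ for large $j$.

If $\tau_j=\theta^\circ$ and $k\ne k^*$, then
$$R_{k,j+1}=R_{k,j}\,e^{[Py_j]_k-y_{k,j}}\le\frac{M_jh_k}{1+M_jh_k}\,e^{M_j(h_k-1)+\epsilon_j}.$$
Using $\log(1+x)\ge x-x^2/2$, we obtain for large $j$
$$M_{j+1}\le M_je^{\epsilon_j-M_j/2}\le\frac{e^{\epsilon_j}M_j}{1+M_j/2}.$$

Let $J$ be an interval of times that starts at a large $j_0$. Suppose that the truth trends at all its times except possibly the last, and that $\sum_{j\in J}\epsilon_j\le1$. If $M_{j_0}>0$, iterating the last inequality for $1/M_j$ gives
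$$M_j\le\frac{e\,M_{j_0}}{1+(j-j_0)M_{j_0}/2},\qquad j\in J .$$
This is also true if $M_{j_0}=0$. Since $\beta>1$, it follows that $\sum_{j\in J}M_j^\beta\le CM_{j_0}^{\beta-1}$. Also, $p_j\le C(M_j+\epsilon_j)^\beta$ by (6). Therefore
$$\sum_{j\in J}p_j\le Cj_0^{-(\beta-1)/(2\beta)}+C\sum_{j\in J}\epsilon_j. \tag{21}$$
The constants can be chosen to work for all $K$ choices of $k^*$.

**Part (a).** Take $k^*$ clear-sighted, so that $\epsilon_j=\delta_j\le Ce^{-cj}$. Suppose that all $s_m$ are finite. By Theorem 1, they grow faster than every power of $m$. Summing (21) over the intervals $(s_m,s_{m+1}]$ gives $\sum_jp_j<\infty$. By Lévy's lemma, only finitely many wrong trends occur, which is a contradiction.

**Part (c).** Each $\theta$ with $\rho(\theta)\ge1$ has an agent at distance one. By hypothesis, this agent is informed about all other wrong hypotheses. No agent is clear-sighted, so $q=1$, and part (b) gives the lower bound.

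For large $m$, the hypothesis $\theta=\tau_{s_m}$ has $\rho(\theta)\ge1$, by Theorem 1. Choose $k^*$ with $d_{k^*}(\theta)=1$, and let
$$J_m=\big(s_m,\ \min\{s_{m+1},\exp(s_m^{1/3})\}\big].$$
For $j\in J_m$, the horizon of $k^*$ for $\theta$ is $s_m$, and $\|r_j(\theta)\|\le Cs_m^{2/3}$ by (11). Lemma 2 and (13) then give $\sum_{j\in J_m}\epsilon_j\le Ce^{-cs_m}$. By (21), $\sum_m\sum_{j\in J_m}p_j<\infty$.

Whether $j\in\bigcup_mJ_m$ is determined by the trends before time $j$. Apply Lévy's lemma to the events $\{\tau_j\ne\theta^\circ,\ j\in\bigcup_mJ_m\}$. Only finitely many of them occur, so $s_{m+1}>\exp(s_m^{1/3})$ for large $m$. Lemma 4(a) with $n=1$ gives the upper bound. ∎

## Appendix G: Auxiliary Results

### A. Proof of Lemma 2

In the sum for $u_{k,i}$ in (9), the terms with $j>T$ vanish, because they involve only uninformed agents. Let $S_j=\sum_{l\le j}(X_l-D)$ and $\Gamma_j=P^{\nu(j,i)}$. Summation by parts gives
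$$\sum_{j\le T}\Gamma_j(X_j-D)=\Gamma_TS_T+\sum_{j<T}(\Gamma_j-\Gamma_{j+1})S_j .$$
As $j$ increases, $\nu(j,i)$ decreases in steps of $0$ or $1$. By (1), $\sum_j\|\Gamma_j-\Gamma_{j+1}\|\le C\sum_n\gamma^n$ for every sequence of trends. The displayed sum thus has norm at most $C\max_{j\le T}\|S_j\|$, which is $o(T)$ by the strong law of large numbers.

The self-loops make $[P^nD]_k$ positive for every $n\ge d_k$, and it converges to $v^{\mathsf T}D>0$. It therefore lies between two positive constants for $n\ge d_k$. This gives the two-sided bound. ∎

### B. Proof of Lemma 3

For every agent $k$ and wrong $\theta'$, Markov's inequality gives
$$\mathbb P\Big(\sum_{j_0<l\le j}X_{k,l}(\theta')\le-3\log j\Big)\le j^{-3}.$$
Take a union bound over $j_0<j$ and apply the Borel–Cantelli lemma. All these sums are then at least $-3\log j-C$.

Suppose that the truth trends throughout $[j_0,j_1)$, where $j_1\le i$. For $j_0\le j\le j_1$, put $b_j=\sum_{j_0\le l<j}(I-P)y_l$. For every wrong $\theta'$,
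$$\eta_{k,j}(\theta')=\eta_{k,j_0}(\theta')+\sum_{j_0<l\le j}X_{k,l}(\theta')+b_{k,j}\ge b_{k,j}-3\log i-C .$$
By (5), $e^{y_{k,j}}-1\le Ci^3e^{-b_{k,j}}$. Since $b_{k,j+1}\le b_{k,j}+y_{k,j}$ for $j<j_1$,
$$e^{b_{k,j+1}}-e^{b_{k,j}}\le e^{b_{k,j}}(e^{y_{k,j}}-1)\le Ci^3 .$$
Summing gives $b_{k,j_1}\le C\log(i+1)$ for every $k$. Because $v^{\mathsf T}b_{j_1}=0$, we also have $\|b_{j_1}\|\le C\log(i+1)$.

By (8), each maximal stretch of true trends before time $i$ therefore increases $\|r\|$ by at most $C\log(i+1)$. There are at most $N_i+1$ such stretches, and each wrong trend adds at most $C$. ∎

### C. Proof of Lemma 4

The function $\log^*$ is nondecreasing, and $\log^*e^z=1+\log^*z$ for $z>0$.

In case (a), $z_m=x_m^{1/4}$ satisfies $z_{m+n}\ge e^{z_m}$ for large $m$. Hence $\log^*x_m\ge m/n-O(1)$. Take $m=\mathsf N(i)$.

In case (b), $z_m=x_m^2$ satisfies $z_{m+n}\le e^{z_m}$ for large $m$. Hence $\log^*x_m\le m/n+O(1)$. Take $m=\mathsf N(i)+1$. ∎
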